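# Learning Hermitian Determinantal Point Processes in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aaronson and Grewal asked whether the output distribution of non-interacting fermions can be learned efficiently from standard-basis measurements alone. This is the problem of learning a determinantal point process with a complex Hermitian kernel. We give an algorithm that learns every such process on $n$ sites to total variation distance $\varepsilon$ in time $\exp(\log^{O(1)}(n/\varepsilon))$. No assumption is made on the entries, the spectrum, or the graph of the kernel. Our main structural result says that a conditional correlation which is noticeable with noticeable probability is almost never very small.

## 1 Introduction

A determinantal point process (DPP) is a random set whose inclusion probabilities are the principal minors of a matrix, called the kernel. In machine learning, DPPs model diversity in summarization, search and recommendation [KT12]. In physics, DPPs with complex Hermitian kernels describe the measured positions of non-interacting fermions. The kernel has only $n^2$ parameters, so the difficulty in learning a DPP is computational. Pair frequencies reveal the moduli of the entries. The phases enter only through products around cycles, and these cycles may be long.

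Most previous work concerns real kernels. Urschel et al. [UBMR17] recover the signs from a cycle basis, at a cost exponential in the length of its cycles. Brunel et al. [BMRU17] show that the likelihood can be exponentially flat. Grigorescu et al. [GJWX22] prove that maximizing it is NP-hard, and ask what can be done when the data do come from a DPP.

For Hermitian kernels, Aaronson and Grewal [AG23] give an efficient learner that measures in many bases, and pose learning from plain samples as an open problem. Nietner [N23] shows that the variant without particle conservation is as hard as learning parity with noise (LPN), and leaves the DPP case open. With exact principal minors the picture is known. A part of the kernel lying behind a rank-one cut can be conjugated without changing the distribution [L86, CGGR25, AV24], and an equivalent matrix can be found efficiently [A+26]. These results do not cover sampling error.

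In this paper we show that every Hermitian DPP can be learned from samples in quasi-polynomial time (Theorem 8). We know of no published subexponential algorithm. Hence Nietner's hardness result does not extend to conserved particle number, unless LPN has a quasi-polynomial algorithm. We fall short of polynomial time, and our hypothesis is a sampler and evaluator rather than a kernel.

The learner never resolves the conjugation ambiguity. It reads off the inverse kernel at one random sample, up to unknown signs. We prove that this sample exhibits all the relevant structure, and that the inverse kernel at most other samples is close to a low-degree polynomial in the signs. Linear regression then does the rest.

## 2 Preliminaries

A *kernel* on the sites $V=[n]$ is a Hermitian matrix $K$ with $0\preceq K\preceq I$. Its DPP is the law of $x\in\{0,1\}^V$ with $\mathbb P(x_R\equiv1)=\det K_R$. We use the following standard facts [KT12]. The probability of $x_R$ is $|\det(K_R-\mathrm{diag}(1-x_R))|$. Given $x_R$, the other sites form a DPP whose kernel is the corresponding Schur complement. The number of ones in any set is a sum of independent Bernoulli variables.

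Let $K^\circ$ be the unknown kernel and $\gamma=\varepsilon/(10n)$. We smooth each sample $x^\circ$ as follows. Draw $z$ uniformly from $[-\gamma,\gamma]^V$, and independently set $x_i=1$ with probability $2\gamma+z_i+(1-4\gamma)x_i^\circ$. Comparing generating polynomials shows that, given $z$, the result is the DPP of $K+\mathrm{diag}(z)$, where $K=2\gamma I+(1-4\gamma)K^\circ$. Call a kernel *regular* if, like $K$, it has spectrum in $[2\gamma,1-2\gamma]$. The *outcome* of site $i$ is $\omega_i=1-x_i-z_i$. A *flip* changes one bit $x_i$ and keeps $z$. Our structural results hold for all regular kernels, and so for all marginals.

A *node* $\rho$ assigns outcomes to a set $R$ of observed sites. With $B=K_R-\mathrm{diag}(\rho)$, put
$$M^\rho=\begin{pmatrix}-B^{-1}&B^{-1}K_{R,R^c}\\ K_{R^c,R}B^{-1}&K_{R^c}-K_{R^c,R}B^{-1}K_{R,R^c}\end{pmatrix},\qquad G=G(\omega)=(K-\mathrm{diag}\,\omega)^{-1}=-M^\omega .$$
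For disjoint $S,T$, let $\Delta^\rho(S,T)$ be the largest modulus of an $r\times r$ minor of $M^\rho_{S,T}$, where $r\in\{1,2\}$ is clear from the context. Let $\tau^\rho_{klm}=M^\rho_{kl}M^\rho_{lm}M^\rho_{mk}$ and $J^\rho_{klm}=\mathrm{Im}\,\tau^\rho_{klm}$. We omit the superscript when $\rho=\omega$, and write $\Delta(ab,cd)$ for pairs.

**Conventions.** In exponents, $C$ and $c$ are positive absolute constants. Let $L_0$ be a large constant multiple of $\log(n/\gamma)$.

- A number is *moderate* if it is $e^{O(L_0)}$.
- A *scale* is a number $L\ge L_0$. We write $L\ll L'$ if $L'=L^C$ for a large enough constant $C$.
- A random variable $X$ is *$L$-strong* if $\mathbb E|X|\ge e^{-L}$.
- A number is *$L$-negligible* if its modulus is at most $\exp(-L^c)$.
- In a proof whose statement has scale $L$, *typically* means outside an event of probability $e^{-L^2}$ times a moderate factor.

**Proposition 1.**

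(a) *$\|M^\rho\|\le3/\gamma$, and its unobserved block is the regular kernel of the conditional law. Both $M^\rho$ and this law (in total variation) are Lipschitz in $K$ with a moderate constant.*

(b) *Observing a site $s$ replaces $M_{ij}$ by $M_{ij}-\xi M_{is}M_{sj}$ and $M_{is}$ by $\xi M_{is}$, for $i,j\neq s$. Here $\xi=1/(M_{ss}-\omega_s)$, $1\le|\xi|\le1/\gamma$ and $\mathbb E[\xi\mid z]=0$. More generally, adding, changing or erasing outcomes in a set $S$ subtracts $M_{\cdot S}\Xi M_{S\cdot}$ from the entries outside $S$, with $\Xi$ Hermitian of moderate norm.*

(c) *$\Delta^\rho(S,T)\le\mathbb E[\Delta(S,T)\mid\rho]$. Observing an index of a minor multiplies it by $\xi$. Observing an index of $J$ multiplies it by $\xi^2$.*

(d) *The points within $j$ flips of an event of probability $\pi$ have probability at most $e^{jL_0}\pi$.*

(e) *If two kernels differ by a matrix of rank one, their samples can be coupled to differ by at most one flip. Two independent samples can be joined by a random path of $2n$ steps, each changing at most one outcome, in which every point has moderate density with respect to the law of $\omega$.*

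(f) *Let $Q$ be a polynomial of bounded degree in the entries of $G$, and let $S$ have bounded size. Except with probability $e^{-L}$, we have $|Q(\omega)|\ge e^{-O(L)}|Q(\omega')|$ for all $\omega'$ differing from $\omega$ only on $S$. With the same probability, for all distinct indices,*
$$|G_{ac}|\ge e^{-O(L)}|G_{as}G_{sc}|,\qquad \Delta(ab,cd)\ge e^{-O(L)}\Delta(ab,cs)\,\Delta(as,cd).\tag{1}$$

All proofs are in the appendices.

## 3 Rare correlations are typical

The entry $G_{kl}$ measures the correlation of $k$ and $l$ given all the other sites. A vanishing minor signals a rank-one cut, and a vanishing $J$ signals a real part of the kernel. These features could conceivably appear on some samples and not on others. We show that, up to quasi-polynomial factors, they do not.

The first step is that a minor which is large now stays large.

**Lemma 2.** *Let $|A|=|A'|\le2$ and $\Delta^\rho(A,A')\ge e^{-L}$. Let $R$ be a fixed set containing the sites observed in $\rho$. Given $\rho$, we have $\Delta^{\omega_R}(A,A')\ge e^{-L^C}$ except with probability $e^{-L}$.*

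A minor can also be zero at first, and become large only after many observations and on few samples. We handle this by exploring from both ends, much as one grows clusters in percolation. Each failed attempt to join the ends has a constant chance of doubling the probability that the next one succeeds.

**Theorem 3.** *Let $|A|=|A'|\le2$. If $\Delta(A,A')$ is $L$-strong, then $\Delta(A,A')\ge e^{-L^C}$ except with probability $e^{-L}$.*

This gives a *division rule*. Let $L\ll\Lambda$ and $\mathbb E|X|\le e^{-\Lambda}$, and let $W$ be an $L$-strong entry or minor. Applying the theorem at scale $\Lambda^c$ shows that $X/W$ is $\Lambda$-negligible except with $\Lambda$-negligible probability.

Call $K$ *$L$-linked* if all the off-diagonal entries of $G$ are $L$-strong.

**Theorem 4.** *Let $K$ be $L$-linked. If $J^{\omega_R}_{klm}$ is $L$-strong for some fixed $R$, then $|J_{klm}|\ge e^{-L^C}$ except with probability $e^{-L}$.*

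## 4 Phases and learning

### 4.1 The phase of an entry

Fix $k\ne l$. For $R\subseteq V\setminus\{k,l\}$ write $f(R)=M^{\omega_R}_{kl}$. For two other sites put $w(s,s')=\mathbb E\Delta(ks,ls')$. We say that they *$\Lambda$-interact* if both $w(s,s')$ and $w(s',s)$ are at least $e^{-\Lambda}$.

Carrying a correlation across a rank-one cut by means of observations loses a constant factor. A strong entry therefore depends essentially on only a few groups of sites.

**Lemma 5.** *Let $K$ be $L$-linked and $L\ll L'$. There is a set $W$ such that $f(W)$ is $L'$-strong and $W$ is a union of $O(L)$ sets, in each of which any two sites $L'$-interact.*

Call $s$ *complex* if $J_{kls}$ is $\Lambda$-strong, and *real* otherwise. The *classes* of $(k,l)$ are the connected components of $\Lambda$-interaction among the complex sites. Along the path of Proposition 1(e), let $\theta_b(t)$ be the total change of $\arg G_{kl}$ caused, in the first $t$ steps, by sites of class $b$. Each class will carry one unknown sign. There can be many classes, but their total effect is small.

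**Theorem 6.** *Let $K$ be $L$-linked and $L\ll H\ll\Lambda$. Except with probability $e^{-4L}$, we have $\sum_b|\sin\theta_b(t)|\le H$ for all $t$.*

### 4.2 The algorithm

Consider an $L$-linked marginal on a set $U\ni a$, and scales $L\ll H\ll\Lambda\ll\Lambda'$. Draw a reference sample $y$ and let $Y=G(y)$. Conjugating $K$ by a diagonal unitary does not change the law, so we may assume $Y_{pa}>0$ for all $p\ne a$.

The probabilities of the points within four flips of $y$ determine the principal minors of $Y$ of order at most four. These determine $\mathrm{Re}\,Y_{pq}$ and $|\mathrm{Im}\,Y_{pq}|$, through the triangle $(a,p,q)$. From estimates we thus obtain a Hermitian matrix $\hat Y(\sigma)$, with one variable $\sigma_{pq}=\pm1$ for the sign of each imaginary part. The estimates are *accurate* if the minors, and $\hat Y(\sigma^*)$ for some $\sigma^*$, are within $e^{-2\Lambda'}$ of the truth.

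For $|Q|\le4$, let $v_Q(\sigma)=1$ if some principal minor of $\hat Y(\sigma)_Q$ differs from its estimate by more than $e^{-\Lambda'}$, and $v_Q(\sigma)=0$ otherwise. For accurate estimates, $v_Q(\sigma^*)=0$.

Given $\omega$, put $D=\mathrm{diag}(y-\omega)$, so that $G(\omega)=(I+YD)^{-1}Y$. A *certificate* for $\omega$ consists of matrices $R$ and $h_Q$ of multilinear polynomials in $\sigma$, of degree at most $4\Lambda$, such that
$$\|R\|_1\le e^{\Lambda},\qquad \Big\|I-(I+\hat YD)R-\sum_Qh_Qv_Q\Big\|_1\le\tfrac14 .$$
Here $\|\cdot\|_1$ sums the absolute real and imaginary parts of all coefficients. A certificate can be sought by linear programming.

**Lemma 7.** *With probability at least $1-e^{-L}$ over $y$, the following holds for all accurate estimates. A fresh sample $\omega$ has a certificate with probability at least $1-e^{-L}$.*

A *predictor* for $(U,j)$ is a function of $\omega_U$, with values in $[2\gamma,1-2\gamma]$, that is within $e^{-10\Lambda'}$ of $\mathbb E[x_j\mid\omega_U]$ except with probability $2e^{-L}$. To learn one, we treat the entries of $Y$ as further variables and expand
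$$R(\sigma)\sum_{i<20\Lambda'}\big(I-(I+YD)R(\sigma)\big)^i\,Y.\tag{2}$$
The *features* of a certified $\omega$ are the constant $1$ and the real and imaginary parts of the coefficients of (2). We grow $U$ greedily, as Bresler [B15] does for Ising models. Let $\delta=\varepsilon\gamma/(1000n^2)$.

> **For** $a=1,\dots,n$:
> 1. Set $U=\{a\}$ and estimate $\mathbb Ex_a$ to within $e^{-10\Lambda'}$.
> 2. Draw $y$. Estimate the probabilities near $y_U$ by the chain rule, using the stored predictors. Form $\hat Y$ and the $v_Q$.
> 3. For each $j<a$ outside $U$, regress $x_j$ on the features, using fresh certified samples. Call the result $\hat q_j$. Set $\hat q_j=1/2$ on uncertified points.
> 4. Estimate the mean absolute change in $\hat q_j$ when $x_a$ is flipped. If it exceeds $2\delta$ for some $j$, store $\hat q_j$, add $j$ to $U$, and go to 2. Otherwise set $U_a=U$.
>
> **Output.** Draw and fix $z$. For $a=1,\dots,n$, the hypothesis draws $x_a$ from its conditional law given the rest of $U_a$, as computed from the stored predictors.

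**Theorem 8.** *Given independent samples from any DPP with Hermitian kernel on $n$ sites, the algorithm runs in time $\exp(\log^{O(1)}(n/\varepsilon))$. With probability at least $9/10$, its hypothesis is within total variation distance $\varepsilon$ of the DPP. The hypothesis can be sampled and evaluated within the same time bound.*

**Remark.** Certificates are what keep errors from accumulating. Points outside the scope of the structure theory are far more probable than the precision we need. Since the learner can recognize and discard them, they do not bias the regression.

## 5 Conclusions and open problems

We have shown that all Hermitian DPPs, and so all particle-conserving free-fermion distributions, can be learned from plain samples in quasi-polynomial time. The power of the logarithm is large, and we have not tried to reduce it. Polynomial time remains open. It seems to require a substitute for the single reference sample, at which the relevant entries may be quasi-polynomially small.

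## A Proofs

*Proof of Proposition 1.* (a) The matrix $B$ is a diagonal matrix with entries $\pm\frac12$ plus a matrix of norm at most $\frac12-\gamma$. Hence $\|B^{-1}\|\le1/\gamma$. Schur complements preserve spectral bounds of positive matrices. Apply this, one site at a time, to $K+\mathrm{diag}(z)$ or to $I-K-\mathrm{diag}(z)$, with $z=\pm\gamma$ on the unobserved sites. This gives regularity. The Lipschitz bounds follow from the bound on $B^{-1}$ and the chain rule.

(b) and (c) follow from block inversion. A minor not involving $s$ is affine in $\xi$, and so is a martingale. For (d), a flip changes the density by a factor of at most $1/\gamma$.

(e) DPPs have the stochastic covering property [PP14]: the laws of the other sites given $x_s=0$ and given $x_s=1$ can be coupled to differ in at most one bit. If $K_2-K_1=4uu^*$, then $K_1,K_2$ are the two conditional kernels of the kernel $\left(\begin{smallmatrix}1/2&u^*\\u&(K_1+K_2)/2\end{smallmatrix}\right)$. Apply this for each $z$.

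For the path, give sites $1,2,\dots$ their target outcomes in turn. Each replacement changes the conditional kernel of the later sites by rank one. So one flip, made just before it, keeps the law of the point equal to that of $\omega$. The intermediate points are covered by (d).

(f) Fix the outcomes outside $S$. Then $Q$ is a polynomial of bounded degree in $\omega_S$, divided by a bounded power of a determinant with modulus in $[\gamma^{|S|},1]$. Such a polynomial is below $\eta$ times its largest coefficient on a set of measure $O(\eta^c)$, and $\omega_S$ has moderate density. This proves the first claim. Letting $\omega_s\to\infty$, it also covers erasing a site that is not an index of $Q$.

Now let $M$ be the matrix with $s$ erased, and write $[\cdot,\cdot]$ for its minors. The first inequality in (1) follows from (b). For the second, observing $s$ turns $[ab,cd]$ into $\xi([abs,cds]-\omega_s[ab,cd])$, and
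$$[ab,cs][as,cd]=[ab,cd][as,cs]-M_{ac}[abs,cds].\qquad\square$$

By (d) and (f), except with probability $e^{-L}$, no $j$ flips change an entry or a $2\times2$ minor of $G$ by a factor above $\exp(O(j^2L))$. We call this *flip stability*.

*Proof of Lemma 2.* By Proposition 1(c), we may leave the unobserved sites of $A\cup A'$ unobserved. Let $T$ be the other sites still to be observed. Fix $z$ and add it to the diagonal. We are free to choose the order of observation. Let $Q$ be the current kernel on $T$, and put $p_s=Q_{ss}$, $v_s=p_s(1-p_s)$ and $v=\sum_sv_s$. Since $Q^2\preceq Q$,
$$\sum_{i\ne s}|Q_{is}|^2\le v_s.\tag{3}$$

For $u\in\mathbb C^T$ and $U=\mathrm{diag}(u)$, let $g(u)$ be the $(A,A')$ minor of $M-M_{\cdot T}U(I+QU)^{-1}M_{T\cdot}$. It is holomorphic, and $|g|\le e^{L}$ when $\|u\|_\infty\le1/2$. The coordinate $u_s$ acts as the outcome $-1/u_s$ would. So $g=g_0-g_1u_s/(1+u_s\tilde p_s)$, where $g_0,g_1,\tilde p_s$ depend on the other coordinates. By (3), $|\tilde p_s-p_s|\le2\|u\|_\infty v_s$.

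We proceed in phases while $v\ge v_*$, where $L\ll v_*$. A phase starting at $v=\bar v$ ends when $v<\bar v/2$. During the phase set
$$\varrho=\bar v^{-1/4},\qquad a=2L-\log\max_{\|u\|_\infty\le\varrho}|g(u)|.$$
Let $\bar a$ be the value of $a$ at the start of the phase. We analyze the phase while $a\le2\bar a$, assuming $2\bar a\le\bar v^{1/10}$.

Take a maximizer $u$ with all $|u_s|=\varrho$. The numbers $d_s=u_s\partial_sg/g$ are real and nonnegative. By the three circles theorem, $\sum_sd_s\le d:=2\bar a/\log(1/2\varrho)$. Observe next a site with $d_s\le2dv_s/\bar v$. For this site $g_0=g\cdot(1+O(d_s))$, and $t=g_1/g_0$ satisfies $|t|=O(d_s/\varrho)$.

Keep the other coordinates of $u$. The new value is $g_0(1-t\tilde\xi)$, where $\tilde\xi=1/(\tilde p_s-1+x_s)=\xi(1+O(\varrho))$. Also $|t\xi|\le|t|/v_s=O(\bar v^{-0.6})$. So $a$ increases by at most
$$\mathrm{Re}(t\xi)+O(d_s+\varrho|t\xi|).$$
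We have $\mathbb E\xi=0$, $\mathbb E|\xi|=2$ and $\mathbb E\xi^2=1/v_s$. Hence this bound has mean $O(dv_s/\bar v)$ and variance $O(v_s\bar v^{-1.3})$.

By (3) and concavity, the change in $v$ is at most $-v_s$ plus a martingale increment of size at most $1$ and variance at most $v_s$. Apply Freedman's inequality to both processes. Except with probability $\exp(-\Omega(\bar v^{0.3}))$, the phase ends before the $v_s$ of its observed sites sum to $\bar v$, and $a$ stays below $\bar a(1+O(1/\log\bar v))+1$.

Increasing $\varrho$ between phases does not increase $a$. Since $\bar v\le n$ at least halves in each phase, the growth factors multiply to $(\log n)^{O(1)}$. Thus $a\le L^{O(1)}$ throughout, with an exponent independent of $v_*$. This justifies our assumption on $\bar a$.

At the end $v<v_*$, and $|g(u)|\ge e^{-a}$ for some $\|u\|_\infty\le1/4$. Round $p$ to $\bar x\in\{0,1\}^T$, and let $h$ be the Hamming distance from $x_T$ to $\bar x$. Let $F(x)$ be the final minor and $\pi(x)=\prod_s(1+u_sx_s)/(1+u_s\bar x_s)$. Multi-affine interpolation gives
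$$g(u)\,\mathbb E\pi=\mathbb E[F\pi].$$
Eliminating one site at a time, $\mathbb E\pi=\prod_s(1+u_s\tilde p_s)/(1+u_s\bar x_s)$ with $|\tilde p_s-\bar x_s|\le3v_s$. So $|\mathbb E\pi|\ge e^{-O(v)}$. Moreover $|\pi|\le2^h$, and $\mathbb E4^h\le e^{O(v)}$ by the Bernoulli representation and Cauchy–Schwarz.

Hence some $x'$ within distance $O(a+v_*)$ of $\bar x$ has $|F(x')|\ge e^{-O(a+v_*)}$. The actual $x$ is within distance $O(v_*)$ of $\bar x$, except with probability $e^{-v_*}$. Flip stability concludes the proof. $\square$

Theorem 3 needs two lemmas. Fix $r\in\{1,2\}$.

**Lemma 9.** *Except with probability $e^{-L}$, the following holds for all disjoint $S,T,P$, all $T_0\subseteq T$ of size $r-1$, and all $\theta\le1$. If $\Delta(S,T_0+p)\ge\theta$ for every $p\in P$, then $\Delta(S,T)\ge\theta^4e^{-O(L)}\Delta(S\cup P,T)$.*

*Proof.* A minor uses at most two rows of $P$. So it suffices to treat $P=\{p\}$ with $\theta^2$ in place of $\theta^4$. For $r=1$ use (1).

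For $r=2$, let $T_0=\{c\}$ and $\Delta(ab,cp)\ge\theta$. We may assume $|G_{ac}|\ge\theta e^{-O(L)}$. Subtracting the rank-one matrix $G_{\cdot c}G_{a\cdot}/G_{ac}$ from $G_{S+p,T}$ leaves entries of modulus $\Delta(ai,cj)/|G_{ac}|$. So some $\Delta(ai,cj)$ is at least $\theta e^{-O(L)}\Delta(S+p,T)$. If $i\ne p$ we are done. Otherwise apply (1) to $\Delta(ab,cj)$. $\square$

**Lemma 10.** *Let $A'$ consist of $r$ sites unobserved in $\rho$, and let $A'_0\subseteq A'$ have size $r-1$. Suppose $\mathbb E[\Delta(S,A')\mid\rho]\ge e^{-L}$. Then there is an unobserved site $p\notin S\cup A_0'$ such that, given $\rho$, $\Delta(S,A'_0+p)\ge e^{-L^C}$ except with probability $e^{-L}$.*

The case $r=2$ of this lemma uses the case $r=1$ of Theorem 3. Each case of Theorem 3 uses only the same case of the lemma.

*Proof.* Let $T$ be the unobserved sites outside $S$. The final block $M_{S,A'}$ is $M^\rho_{S,T}$ multiplied on both sides by matrices of moderate norm. So $\Delta^\rho(S,T)\ge e^{-O(L)}$. For $r=1$, apply Lemma 2.

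Let $r=2$ and $A'_0=\{c\}$. Write $W_s=M^\rho_{S,s}$, and take $p_1,p_2\in T$ with $\|W_{p_1}\wedge W_{p_2}\|\ge e^{-O(L)}$. Let $L\ll L_1$. Whenever $\|W_q\|\ge e^{-L_1}$, some $p\in\{p_1,p_2\}$ has $\|W_p\wedge W_q\|\ge e^{-2L_1}$. If $\|W_c\|\ge e^{-L_1}$, take $q=c$ and apply Lemma 2.

Otherwise let $Z=\{s\in T-c:\|W_s\|<e^{-L_1}\}$, and let $M'$ be the matrix after also observing $Z$. This changes the other columns $W_s$ by at most $e^{-L_1/2}$. The final column $M_{S,c}$ has expected norm at least $e^{-O(L)}$. It is a linear image, of moderate norm, of $M'_{S,c}$ and the entries $M'_{qc}$ with $q\in T\setminus(Z+c)$. So one such $M'_{qc}$ is $O(L)$-strong, and typically $|M'_{qc}|\ge e^{-L^C}$ by Theorem 3.

Choose $p$ for this $q$, and let $a$ index the largest entry of $W_p$. Then $\Delta^\rho(ab,pq)\ge e^{-3L_1}$ for some $b\in S$. Also, typically,
$$|M'_{ap}M'_{qc}-M'_{ac}M'_{qp}|\ge e^{-L_1},$$
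because $M'_{ac}$ is tiny. Both minors stay large by Lemma 2. By (1), so does $\Delta(ab,pc)$. $\square$

*Proof of Theorem 3.* Let $r=|A|$, $L\ll L_1\ll L_2$, $\vartheta=e^{-L_1}$ and $m=\lceil100L\rceil$. Fix $A_0\subseteq A$ and $A'_0\subseteq A'$ of size $r-1$.

*The trace.* Start at the empty node. While $\mathbb E[\Delta(A,A')\mid\rho]\ge e^{-L_1}$, name the site given by Lemma 10 at scale $L_1$, with source $A'$ and target $A$. If it lies in $A$, stop. Otherwise observe it. Let $\mathcal T_j(\omega)$ be the set of all sites named when this procedure is run on the points within $j$ flips of $\omega$. Since $\Delta\le e^L$, the set $\mathcal T_0$ meets $A$ with probability at least $\pi=e^{-3L}$.

For $S\supseteq A$ disjoint from $A'$, let $E_j(S)$ be the event that one of the following holds:

- $\mathcal T_j$ meets $S$;
- $K_{S,\mathcal T_j}$ has a column of norm at least $\vartheta$ and, if $r=2$, another column at distance at least $\vartheta$ from its span.

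This event increases with $S$ and with $j$.

There is an event $\mathcal G$, of probability at least $1-e^{-L_1/2}$, on which
$$E_j(S)\ \Longrightarrow\ \Delta(S,A')\ge e^{-L_1^C}\qquad\text{for all $S$ and all $j\le m$.}\tag{4}$$
Indeed, Lemma 10, Proposition 1(d) and flip stability make $\Delta(A_0+q,A')$ large for all $q\in\mathcal T_m$. This handles the first alternative. In the second, a minor of $K_{S,\mathcal T_j}$ is at least $\vartheta^2/n$. Every such minor of $K$ stays large by Lemma 2, and we apply Lemma 9 to the columns.

*Insensitivity.* If $\rho$ and $\rho'$ observe only sites of $S$, we claim that
$$\mathbb P(E_{j+1}(S)\mid\rho')\ge\mathbb P(E_j(S)\mid\rho)-e^{-L_1/2}.\tag{5}$$
We couple samples $\omega$ and $\omega'$ of the two conditional laws. Perform the runs defining $\mathcal T_j$ one after another. Let $q$ be the first named site that lies in $S$ or has $\|K_{S,q}\|\ge\vartheta$. On the sites of neither kind, the two conditional kernels differ by a moderate multiple of $\vartheta$. So we may couple all outcomes read before $q$ to agree. If there is no $q$, then $\omega\notin E_j(S)$. If $q\in S$ or $r=1$, both samples lie in $E_j(S)$.

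Otherwise let $Z$ be the sites outside $S$ whose column is at distance less than $\vartheta$ from the span of $K_{S,q}$. Then $K_{S,Z}$ nearly has rank one. So the two conditional kernels on $Z$ differ by rank one, up to a moderate multiple of $\vartheta$. This remains true given the outcomes already read. By Proposition 1(a,e), we may couple $\omega_Z$ and $\omega'_Z$ within one flip.

If $\mathcal T_j(\omega)\subseteq Z$, then $\mathcal T_j(\omega)\subseteq\mathcal T_{j+1}(\omega')$. If not, $q$ and the first named site outside $Z$ both lie in $\mathcal T_{j+1}(\omega')$, and they witness $E_{j+1}(S)$. This proves (5).

*The levels.* We now explore from $A$. Level $j$ starts at a node $\rho_j$, with $\rho_0$ empty. Let $S_j$ be $A$ together with the observed sites, and let $q_j=\mathbb P(E_j(S_j)\mid\rho_j)$.

While $\mathbb E[\Delta(S_j,A')\mid\rho]\ge e^{-L_2}$, take the site $p$ of Lemma 10 at scale $L_2$. If $p\in A'$, declare *success*. Otherwise observe $p$. If some possible outcome of $p$ would have made the conditional probability of $E_j(S_j)$ at least $2q_j$, end the level with a *doubling*.

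By (5) for $S_{j+1}$, we always have $q_{j+1}\ge q_j-e^{-L_1/2}$. After a doubling, $q_{j+1}\ge2q_j-e^{-L_1/2}$, whatever the actual outcome was. So $q_j\ge\pi/2$ throughout, and there are at most $6L$ doublings.

By Doob's inequality, typically $\mathbb P(\mathcal G^c\mid\rho_j)\le\pi/10$ for all $j$. Within a level, stop the martingale $\mathbb P(E_j(S_j)\mid\rho)$ at success, just before a doubling observation, or when the loop condition fails. It is then at most $2q_j$. By (4), the last case contributes at most $\pi/8$ to its mean $q_j$. So each level ends in success or doubling with probability at least $1/3$.

Hence success occurs within $m$ levels, except with probability $e^{-2L}$. Typically all the conclusions of Lemma 10 hold, so at success $\Delta(S_j,A')\ge e^{-L_2^C}$. Applying Lemma 9 once per level gives $\Delta(A,A')\ge\exp(-O(mL_2^C))$. $\square$

We next record some local algebra. Let $M$ be Hermitian with nonzero off-diagonal entries. An update at a fourth site $s$ turns $\tau_{klm}$ into
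$$\tau_{klm}\,(1-\xi t_{kl})(1-\xi t_{lm})(1-\xi t_{mk}),\qquad t_{ij}=M_{is}M_{sj}/M_{ij}.\tag{6}$$
Moreover, up to cyclic shifts of $(k,l,m)$,
$$t_{kl}\in\mathbb R\iff J_{kls}=0,\qquad t_{kl}=\overline{t_{lm}}\iff\Delta(km,ls)=0.\tag{7}$$

To make such facts robust we use Łojasiewicz's inequality [BCR98]. If $g,h$ are polynomials on a compact ball and $h$ vanishes wherever $g$ does, then $|h|^C\le C|g|$ for some constant $C$. We apply it only to rescaled matrices of size at most five. Quantities assumed to be nonzero are included as factors of $h$.

*Proof of Theorem 4.* We may assume $k,l,m\in R$. Let $L\ll L_1\ll L_2\ll L_3$. Suppose that $|J_{klm}|<e^{-L_3}$ with probability above $e^{-L}$. Take independent samples $y$ and $\omega$. With probability $e^{-O(L)}$, both $|J^y_{klm}|<e^{-L_3}$ and $|J^{\omega_R}_{klm}|\ge e^{-2L}$. We show that typically this cannot happen.

Among the other sites, let
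$$I_k=\{q:\mathbb E\Delta(kq,lm)<e^{-L_2}\},\qquad O_k=\{q:\mathbb E\Delta(kq,lm)\ge e^{-L_1}\},$$
and define $I_l,O_l,I_m,O_m$ symmetrically. For $p\in I_k$ and $q\in O_k$, inequality (1) and the division rule make $\mathbb E\Delta(kp,lq)$ $L_2$-negligible. Dividing by $G_{kl}$, the same holds for all $2\times2$ minors of $G_{I_k,O_k}$. By Proposition 1(c), this block typically has rank one, up to $L_2$-negligible error, after observing any fixed set.

*Step 1: make $\omega$ agree with $y$ on $I_k\cup I_l\cup I_m$.* First copy the outcomes of $y$ on $F=\{k,l,m\}$. This changes $J$ by a moderate factor. We maintain that, outside an atypical event, the pair $(\omega,y)$ has moderate density with respect to two samples that agree on $F$ and are otherwise conditionally independent.

Now copy $y$ on $I_k$, keep $\omega$ on $F\cup O_k$, and redraw the rest from the conditional law. Add $I_k$ to $F$ and to $R$. The density is multiplied by the ratio of the product law to the joint law of $I_k$ and $O_k$, given the old $F$. This ratio is $\det(I-B^{-1}X)$, where $X$ consists of the two off-diagonal blocks. Since $X$ nearly has rank two, the ratio is moderate.

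All changes occur in a set $S$ disjoint from $O_k$ and from $\{k,l,m\}$. So before the change, typically, $M_{S,l}=hM_{kl}$ and $M_{S,m}=hM_{km}$ for some vector $h$, up to $L_1$-negligible error. By Proposition 1(b), $M_{kl}$ and $M_{km}$ are multiplied by a common factor $\beta$, and $M_{lm}$ changes by a real multiple of $M_{lk}M_{km}$. Hence $J_{klm}$ is multiplied by $|\beta|^2$.

The three entries of the triangle are $O(L)$-strong for the original $R$, and so for every superset. Thus typically $|\beta|\ge e^{-L^C}$, by Theorem 3. Repeat for $l$ and $m$. We reach a node $\rho=\omega_R$ that agrees with $y$ on $F\supseteq I_k\cup I_l\cup I_m$ and has $|J^\rho_{klm}|\ge e^{-L^C}$.

*Step 2: the structure at $y$.* Conjugate by a diagonal unitary so that column $l$ of $Y=G(y)$ is real. Let $X=\mathrm{Im}\,Y$, entrywise. Let $i\neq j$ be in $\{k,l,m\}$, and $p,q\notin F$. We claim that $X_{ij}$, $X_{iq}$ and $X_{pq}\Delta^y(ij,pq)$ are $L_3$-negligible.

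Suppose first that $J_{klm}$ vanishes exactly under all updates at $p$ and $q$, and that the three minors of type $\Delta(kq,lm)$ are nonzero, for $p$ as well as $q$. By (6), the three numbers $t$ at $q$ are closed under conjugation. By (7), they are all real. So $J_{ijq}=0$ under all updates at $p$, and in particular $X_{iq}=0$. Now apply (6) and (7) to the triple $(i,j,q)$ and the site $p$, at which $t_{ij}$ is real. Either $X_{pq}=0$ or $\Delta^y(ij,pq)=0$.

Typically the vanishing hypothesis holds to within $e^{-L_3/2}$, by Proposition 1(f). The entries and minors assumed nonzero exceed $e^{-L_2^C}$, by Theorem 3. The claim follows from Łojasiewicz's inequality.

Consequently $X_{pq}\Delta^\rho(ij,pq)$ is typically $L_2$-negligible. If $\Delta(ij,pq)$ is $L_2$-strong, this follows from the claim and Theorem 3. If not, it follows from Proposition 1(c).

*Step 3: transport.* Let $\Gamma$ be $(K_R-\mathrm{diag}\,\rho)^{-1}$ padded with zeros, and $P=\Gamma Y^{-1}$. Then
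$$P(Y-Y^{\top})P^{\top}=\Gamma(K^\top-K)\Gamma^\top=\Gamma-\Gamma^\top,$$
so $\mathrm{Im}\,\Gamma=PXP^\top$. For $p\in F$ we have $P_{ip}=\delta_{ip}$. For $p\notin F$ we have $P_{ip}=\lambda_pM^\rho_{ip}$ with $|\lambda_p|\le2$. Since $X$ is antisymmetric, $\mathrm{Im}\,\Gamma_{ij}$ is a moderate combination of the quantities bounded in Step 2. So $J^\rho_{klm}$ is $L_2$-negligible, which contradicts Step 1. $\square$

## B Additional lemmas and proofs from Section 4

*Proof of Lemma 5.* Let $L\ll L_1\ll L_2\ll L'$.

*Step 1: the loss at a cut.* Fix $z$ and add it to the diagonal. At a node, let $Q$ be the conditional kernel on the unobserved sites other than $k$, and let $u$ be column $k$ on these sites. Put
$$a_1=u^*Q^{-1}u,\qquad a_0=u^*(I-Q)^{-1}u,\qquad\Phi=\sqrt{a_0a_1}\ge\|u\|^2.$$
The extreme values of $\mathbb P(x_k=1\mid\text{all other sites})$ are $M_{kk}-a_1$ and $M_{kk}+a_0$. These intervals are nested, as in Weyl's theory of Jacobi matrices, and $M_{kk}$ is a martingale. So $a_0$, $a_1$ and $\Phi$ are supermartingales.

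Suppose that the sites split as $S\cup T$, that $u$ is supported on $S$, and that $Q_{S,T}=gv^*$. Observe $S$. Let $\Gamma=(Q_S-\mathrm{diag}(1-x_S))^{-1}$ and
$$\alpha=u^*\Gamma u,\quad\beta=g^*\Gamma g,\quad F=g^*\Gamma u,\quad b_1=v^*Q_T^{-1}v,\quad b_0=v^*(I-Q_T)^{-1}v.$$
The new values are $a_1'=b_1|F|^2/(1-\beta b_1)$ and $a_0'=b_0|F|^2/(1+\beta b_0)$. They vanish if $v=0$, so assume $v\ne0$.

Probabilities sum to one, so $\mathbb E\det(I+\Gamma X)=1$ for every $X$. Hence $\mathbb E\alpha=\mathbb E\beta=0$ and $\mathbb E\alpha\beta=\mathbb E|F|^2$. Nesting gives $a_0'\le a_0+\alpha$. Multiply by $1-\beta b_1>0$ and take expectations:
$$a_0\ge\mathbb E\Big[|F|^2\Big(b_1+\frac{b_0(1-\beta b_1)}{1+\beta b_0}\Big)\Big]=\Big(1+\frac{b_1}{b_0}\Big)\mathbb Ea_0'.$$
Symmetrically, $a_1\ge(1+b_0/b_1)\mathbb Ea_1'$. By Cauchy–Schwarz, $\mathbb E\Phi'\le\Phi/2$.

*Step 2: a short chain.* Call $ss'$ an *edge* if $|K_{ss'}|\ge e^{-L_1}$. Call it an *arc* if $s,s'\notin\{k,l\}$ and $w(s,s')\ge e^{-L_1}$. Let $Z_0=\{k\}$. Let $Z_j'$ be $Z_j$ with its neighbors along edges, and stop if $l\in Z_j'$. Let $Z_{j+1}$ be $Z'_j$ with the heads of the arcs leaving it.

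With $Z_j-k$ observed, observe $Z_{j+1}\setminus Z_j'$ and then $S=Z_j'\setminus Z_j$. Before the second observation, $u$ is nearly supported on $S$. Also, by the division rule and Proposition 1(c), the block between $S$ and $V\setminus Z_{j+1}$ nearly has rank one. By Step 1 and Proposition 1(a), $\mathbb E\Phi$ halves, up to $L_1$-negligible error.

Now $|G_{kl}|$ is at most a moderate multiple of $\|u\|$, and $G_{kl}$ is $L$-strong. So we stop at $j=O(L)$. This gives a chain of $O(L)$ edges and arcs from $k$ to $l$. Let $T$ now denote its set of interior sites.

*Step 3: erasing the rest.* Write $s\to s'$ if $w(s,s')\ge e^{-L_2}$. For $s\in T$, let $W_s$ consist of $s$ and all $p$ lying on a directed cycle through $s$ within $T+p$. By Theorem 3 and (1), any two sites of $W_s$ $L'$-interact. Let $W=\bigcup_sW_s$.

Given $p\notin W$, call $k$ and the sites reachable from $p$ within $T+p$ *left*. The chain has a step $ss'$ from a left site to one that is not left. This step cannot be an arc, so it is an edge. Assign $p$ to this edge. By construction, $w(s,s')$, $w(s,p)$ and $w(p,s')$ are below $e^{-L_2}$, where a minor with a repeated row or column counts as zero. When these three minors vanish, an update at $p$ multiplies $M_{kl}$ and $M_{ss'}$ by the same factor.

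Start from $\omega_{V\setminus\{k,l\}}$, and erase the sites outside $W$ one by one, grouped by their edges. Typically, throughout this fixed sequence, the three minors are below $e^{-L_2/2}$, and every edge entry exceeds $e^{-L_1^C}$ by Lemma 2. Initially $|M_{kl}|\ge e^{-L^C}$.

By induction, $M_{kl}/M_{ss'}$ changes by an $L_2$-negligible amount within each group. So each group costs $|M_{kl}|$ a factor $e^{-O(L_1^C)}$. There are $O(L)$ groups, so $f(W)$ is $L'$-strong. $\square$

Below we write $\tilde M=M-M_{\cdot l}M_{k\cdot}/M_{kl}$ and $\mathcal N(\rho)=M^\rho_{kl}\det(K_R-\mathrm{diag}\,\rho)$. Note that $|\tilde M_{ss'}|=\Delta^\rho(ks,ls')/|M_{kl}|$ and $|\mathrm{Im}\,\tilde M_{ss}|=|J^\rho_{kls}|/|M_{kl}|^2$. Since $\mathcal N$ is a determinant, we have three rules:

- Observing $s$ multiplies $\mathcal N$ by $\tilde M_{ss}-\omega_s$.
- Adding $h$ to an observed outcome $\omega_s$ multiplies $\mathcal N$ by $1+h\tilde M_{ss}$.
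- Observing $s'$ subtracts $\tilde M_{ss'}\tilde M_{s's}/(\tilde M_{s's'}-\omega_{s'})$ from $\tilde M_{ss}$.

**Lemma 11.** *Consider an unsmoothed kernel $0\prec K\prec I$ with $|K_{kl}|\ge e^{-a}$, where $a\ge L_0$. Partition the other sites into blocks $b$. On their values define the complex measure $N(x)=\mathbb P(x)M^x_{kl}/K_{kl}$, with block marginals $N_b$. If $\|N-\bigotimes_bN_b\|_1\le e^{-a^2}$, then $\sum_b\|\mathrm{Im}\,N_b\|_1/\|N_b\|_1=O(aL_0)$.*

*Proof.* The measure $N$ has total mass one and $\|N\|_1\le e^a$. At any node, the normalized mass of $\{x_S\equiv1\}$ is $\det\tilde M_S$.

*Step 1: one block.* At a node $\rho$ within $b$, let $e_s$ be the distance of $N_b(\rho,x_s=1)/N_b(\rho)$ from $[0,1]$. Let $e=\sum_se_s$, over the unobserved sites of $b$. Stop if $e\ge1$ or $N_b(\rho)=0$. Otherwise observe the site with the smallest $e_s$. Let $m_b$ be the maximum, over depths at which this tree can be cut, of $\sum_{\text{leaves}}|N_b|\min(1,e)$.

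Splitting a leaf at $s$ increases $\sum_{\text{leaves}}|\mathrm{Im}\,N_b|$ by at most $2|N_b(\rho)|e_s$. With $i$ sites left, $e_s\le e/i$. So the final sum is at most $2m_b(1+\log n)$. The leaves that stopped early have total modulus at most $m_b$. Their completions therefore have total modulus at most $\|N_b\|_1-1+m_b$. Hence
$$\|\mathrm{Im}\,N_b\|_1\le\|N_b\|_1-1+O(L_0m_b).$$
Since $\prod_b\|N_b\|_1\le2e^a$, it remains to show that $\mu=\sum_bm_b/\|N_b\|_1$ is $O(a)$.

*Step 2: one node.* In each block, independently choose a leaf at the maximizing depth, with probability proportional to $|N_b|$. The normalizing constants lie between $1$ and $\|N_b\|_1$. By Chebyshev's inequality, $\sum_b\min(1,e)\ge\mu/2-2$ with probability at least $3/4$.

Write $N'=\bigotimes_bN_b$. Nodes with $|N'(\rho)|<\mathbb P(\rho)/10$ are chosen with probability at most $1/10$. So are nodes below which $N$ and $N'$ differ by more than $10e^{-a^2}|N'(\rho)|$ in $\ell_1$.

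Fix a node that passes all three tests. There $|M_{kl}|\ge e^{-a}/20$. For two or three sites from distinct blocks, $\det\tilde M_S=\prod_{s\in S}\tilde M_{ss}$ up to $e^{-a^2/2}$. Put $u_s=M_{sl}$ and $v_s=M_{ks}/M_{kl}$. As $M_{ss}\in[0,1]$, we have $e_s\le|u_sv_s|$ up to the same error. So it suffices to prove
$$\sum_b\min\Big(1,\sum_{s\in b}|u_sv_s|\Big)=O(a).$$

*Step 3: a norm bound.* Discard the sites with $|u_sv_s|<1/n$. For the others, $|u_s|$ and the modulus of $\zeta_s=v_s/\bar u_s$ lie within $e^{\pm O(a)}$. Split them into $O(a)$ cells, in each of which $\zeta_s=\zeta(1+O(\kappa))$ for some $\zeta$ and a small constant $\kappa$. We bound the contribution of one cell by $O(1)$.

Let $X_{ss'}=M_{ss'}/(u_s\bar u_{s'})$. For distinct blocks, $\tilde M_{ss'}\tilde M_{s's}$ nearly vanishes. So we can orient the pair from $s$ to $s'$ in such a way that $\tilde M_{ss'}$ nearly vanishes. Then $X_{ss'}\approx\zeta$ and $X_{s's}\approx\bar\zeta$.

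For a triple from distinct blocks, average $X_{ss'}X_{s's''}$ over its six orderings. If the triple is transitive, the average is about $(2\,\mathrm{Re}\,\zeta^2+4|\zeta|^2)/6$. If it is cyclic, the condition on $\det\tilde M_S$ forces $\mathrm{Im}\,\zeta=O(\kappa|\zeta|)$. In both cases the average is at least $|\zeta|^2/4$.

Choose weights $\lambda_s\in[0,1]$ that cap the sum of $|u_sv_s|$ in each block at one. Put $\Pi=\sum_s\lambda_s|u_s|^2$ and $m=|\zeta|\Pi$, so the cell contributes $O(m)$. Let $A$ have entries $\sqrt{\lambda_s\lambda_{s'}}M_{ss'}$ between distinct blocks, and zero elsewhere. It is a difference of two kernels, so $\|A\|\le1$.

Evaluate the quadratic form of $A^2$ at $(\sqrt{\lambda_s}u_s)_s$. Triples with a repeated block have relative weight $O(1/m)$. Therefore $|\zeta|^2\Pi^3(1/4-O(1/m))\le\Pi$, and $m=O(1)$. $\square$

*Proof of Theorem 6.* Let $L\ll L'\ll a\ll H\ll a_1\ll a_2\ll\Lambda$, and take $W$ from Lemma 5. Only $O(L)$ classes meet $W$, and they contribute $O(L)$. Call the other classes *weak*. Let $V'$ be the sites of $V\setminus\{k,l\}$ outside the weak classes.

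For every $R\supseteq V'$, the entry $f(R)$ is $L'$-strong. So we may divide by it, and by the factors in the three rules above. We obtain two facts, each up to $\Lambda$-negligible error and failure probability.

(i) If $s$ is complex, observing other weak classes does not change $\tilde M_{ss}$. This follows from the third rule.

(ii) If $s$ is real, then $\tilde M_{ss}$ is real at $\omega_R$. This is the contrapositive of Theorem 4 at scale $\Lambda^c$.

For a weak class put $\psi_b(\omega)=\arg\big(f(V'\cup b)/f(V')\big)$. Modulo $\pi$, the arguments of $G_{kl}$, $f$ and $\mathcal N$ change alike. By (i), a step of the path inside $b$ changes $\psi_b$ and $\theta_b$ equally. By (i) and (ii), any other step changes neither. So $\theta_b(t)\equiv\psi_b(\omega^t)-\psi_b(\omega^0)$, up to negligible error. It suffices to show that typically $\sum_b|\sin\psi_b(\omega)|\le H/3$.

Condition on $z$ and on a typical $\omega_{V'}$, so that $|f(V')|\ge e^{-a}$. Define $N$ from the conditional kernel, with the weak classes as blocks. Then $\psi_b=\arg N_b(x_b)$. Let $B$ be the union of the blocks preceding $b$. We claim that
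$$\|N_{B\cup b}-N_B\otimes N_b\|_1\le e^{-2a^2}.\tag{8}$$

Observe $b$ in a fixed order. Discard those $x_b$ having a prefix at which, with $B$ unobserved, $|f|<e^{-a_1}$. They have probability at most $e^{-a^3}$ by Theorem 3. So they have mass at most $e^{2a-a^3}$ under both measures.

Call a pair $(x_B,\text{prefix})$ *bad* if, for the next site $s$, the values of $\tilde M_{ss}$ with and without $x_B$ differ by more than $e^{-a_2}$. By (i), a bad pair occurs with probability at most $e^{-a_2}$. Up to the first bad pair, the first rule shows that the two measures agree within a factor $1+O(e^{-a_2/2})$. The $\ell_1$ mass of $N_b$ below a retained prefix is at most $e^{a_1}$ times its modulus at the prefix. So both measures have mass $O(e^{a+a_1-a_2})$ below the first bad pairs. This proves (8).

Multiplying the norm inequalities given by (8) yields $\prod_b\|N_b\|_1\le2e^a$. Summing (8) then yields the hypothesis of Lemma 11.

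Typically the final value of $|f|$ is at least $e^{-a}$, and then $\mathbb P(x)\le e^a|N(x)|$. Since $e^t\le1+2t$ on $[0,1]$, the probability that this holds and $\sum_b|\sin\psi_b|>H/3$ is at most
$$e^a\Big(e^{-a^2}+e^{-H/3}\prod_b\big(\|N_b\|_1+2\|\mathrm{Im}\,N_b\|_1\big)\Big)\le e^{a-a^2}+e^{O(aL_0)-H/3}.\qquad\square$$

*Proof of Lemma 7.* Join $y$ to $\omega$ by the path of Proposition 1(e), with matrices $G^0=Y,G^1,\dots$. Except with probability $e^{-2L}$, all of the following hold.

- Every off-diagonal entry along the path exceeds $e^{-H}$ in modulus.
- The conclusion of Theorem 6 holds for all pairs.
- Every $\Lambda$-strong $J$ or $\Delta(pq,ms)$ exceeds $e^{-\Lambda^C}$ in modulus at $y$.
- Every other one is $\Lambda$-negligible along the whole path.

By Markov's inequality, it suffices to build a certificate on this event.

For a function of $\sigma$ with multilinear coefficients $g_S$, let $\|g\|=\sum_S2^{|S|}|g_S|$. This norm is submultiplicative. Define
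$$[g]=\inf_h\Big\{\Big\|g-\sum_Qh_Qv_Q\Big\|+e^{-\Lambda}\sum_Q\|h_Q\|\Big\},$$
so that $[gg']\le[g]\,\|g'\|$. Write $g\approx g'$ if $[g-g']$ is $\Lambda$-negligible. Suppose $g$ depends only on the signs within $Q$, is bounded by $e^{O(H)}$, and is negligible where $v_Q=0$. Then $g\approx0$.

For each triple, let $\chi_{pqm}(\sigma)=1$ if the triangle product of $\hat Y(\sigma)$ is at least as close to that of $Y$ as to its conjugate, and $-1$ otherwise. It depends on three signs, so $\|\chi_{pqm}\|=O(1)$. For $u\in\mathbb C$ write $u^\chi=\mathrm{Re}\,u+i\chi\,\mathrm{Im}\,u$.

A step at site $s$ has the form $G^t=G^{t-1}-\xi G^{t-1}_{\cdot s}G^{t-1}_{s\cdot}$. Put $r_{pq}=G^t_{pq}/G^{t-1}_{pq}$. If $s\in\{p,q\}$, this ratio is real and its exponent below is immaterial.

*Two local identities.* We claim that
$$\chi_{pqs}\approx\chi_{pqs'}\quad\text{if $s,s'$ lie in the same class of $(p,q)$},\tag{9}$$
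$$r_{pq}^{\chi_{pqs}}\,r_{qm}^{\chi_{qms}}\,r_{mp}^{\chi_{mps}}\approx(r_{pq}r_{qm}r_{mp})^{\chi_{pqm}}.\tag{10}$$
Identity (10) is exact if $s\in\{p,q,m\}$. So let $Q=\{p,q,m,s\}$ have four elements, and let $v_Q(\sigma)=0$.

Suppose first that $\hat Y(\sigma)_Q$ and $Y_Q$ have exactly the same principal minors. Then so do their updates at $s$, restricted to $\{p,q,m\}$. Their polynomials (6) are therefore equal or conjugate. Compare constant terms and roots. There is a sign $\chi$ such that:

- $\chi=\chi_{pqm}$, or else $J_{pqm}=0$;
- the multiset $\{t_{ij}:\chi_{ijs}\ne\chi\}$ is closed under conjugation.

By (7), this says that the members of one of finitely many lists of $J$'s and minors all vanish. In general, Łojasiewicz's inequality makes the members of one such list $\Lambda'$-negligible at $y$. They are then not $\Lambda$-strong, so they are negligible along the whole path.

Hence the product of the $r_{ij}$ with $\chi_{ijs}\ne\chi$ is nearly real. This gives (10) with $\chi$ as the exponent on the right. If $\chi\neq\chi_{pqm}$, then $\tau_{pqm}$ is nearly real along the path, so that exponent is immaterial.

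For (9), let $m=s'$, with $s,s'$ complex and interacting. Then $J_{pqs'}$ is strong, so $\chi=\chi_{pqs'}$. If $\chi_{pqs}\ne\chi$, the list contains $J_{pqs}$, $\Delta(ps,qs')$ or $\Delta(ps',qs)$. All three are strong, which is a contradiction. Summing along a path in the class gives (9).

*The polynomial matrix.* For each class $b$ of $(p,q)$, pick $s_b\in b$ and let $\chi_b=\chi_{pqs_b}$. Set $\hat G^t_{pp}=G^t_{pp}$ and
$$\hat G^t_{pq}=\pm\,\hat Y_{pq}(\sigma)\,\big|G^t_{pq}/Y_{pq}\big|\prod_b\big(e^{i\theta_b(t)}\big)^{\chi_b}.$$
The sign collects the nearly real ratios of the steps outside the classes. The classes of $(p,q)$ and $(q,p)$ coincide, so we may take $\hat G^t$ Hermitian. By Theorem 6, $\|\hat G^t_{pq}\|\le e^{O(H)}$. By (9), $\hat G^t_{pq}\approx\hat G^{t-1}_{pq}r_{pq}^{\chi_{pqs}}$.

Consider the product
$$\hat G^t_{pq}\hat G^t_{qm}\hat G^t_{mp}\,\big(1/(G^t_{pq}G^t_{qm}G^t_{mp})\big)^{\chi_{pqm}}.$$
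It is $\approx1$ at $t=0$ and has norm $e^{O(H)}$ at every $t$. By (10), each step changes it negligibly, so it stays $\approx1$. Together with $\hat G_{pq}\hat G_{qp}\approx|G_{pq}|^2$, this gives
$$\hat G^t\approx\hat G^{t-1}-\xi\,\hat G^{t-1}_{\cdot s}\hat G^{t-1}_{s\cdot}.\tag{11}$$

Let $D_{tu}=\mathrm{diag}(\omega^t-\omega^u)$ and $E_{tu}=(I+\hat G^tD_{tu})\hat G^u-\hat G^t$. By (11), $E_{t-1,t}\approx0$. Direct expansion gives
$$E_{tv}=(I+\hat G^tD_{tu})E_{uv}+E_{tu}(I-D_{uv}\hat G^v).$$
Bisecting the path repeatedly loses only a factor $e^{O(H\log n)}$. So the final matrix satisfies $(I+\hat YD)\hat G\approx\hat Y$, and $R=I-\hat GD$ satisfies $(I+\hat YD)R\approx I$.

The multipliers $h_Q$ have norm at most $e^\Lambda$. By the weights in the norm, truncating them and $R$ at degree $4\Lambda$ costs at most a moderate multiple of $2^{-4\Lambda}e^\Lambda$ in $\|\cdot\|_1$. This yields a certificate. $\square$

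*Proof of Theorem 8.* Take $L_0\ll L$, so that all scales are polylogarithmic in $n/\varepsilon$. We maintain two invariants: the stored functions are predictors, and $\mathbb E|G_{aj}|\ge\gamma\delta/2$ in the marginal on $U$, for all $j\in U-a$. By Theorem 3 and (1), the second invariant makes this marginal $L$-linked.

*Step 2 of the algorithm.* By Proposition 1(d), all stored predictors are correct within four flips of $y$, except with probability $e^{-L+O(L_0)}$. The probability ratios are $|\det(I+Y_F\,\mathrm{diag}(\pm1))|$, with known signs. So the minors are obtained to within a moderate multiple of $e^{-10\Lambda'}$. Forming $\hat Y$ takes square roots and divides by entries that typically exceed $e^{-H}$. The estimates are therefore accurate.

*Step 3.* Let $\omega$ have a certificate. Evaluating it at $\sigma^*$ gives $\|I-(I+YD)R(\sigma^*)\|\le1/2$ in operator norm. So (2), evaluated at $\sigma^*$ and the true $Y$, is within $e^{-12\Lambda'}$ of $G(\omega)$. Now
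$$\mathbb E[x_j\mid\omega_U]=K_{jj}-K_{j,U}\,G(\omega)\,K_{U,j}.$$
On certified points, this is within $e^{-11\Lambda'}$ of one fixed linear function of the features.

The number of features, their sizes, and the sizes of the weights are all $\exp(\Lambda'^{O(1)})$. Norm-constrained least squares on $\exp(\Lambda'^{O(1)})$ samples therefore achieves mean squared error $e^{-21\Lambda'}$ on the certified points, except with probability $e^{-L}$. By Lemma 7 and Markov's inequality, clipping to $[2\gamma,1-2\gamma]$ gives a predictor.

*Step 4.* Let $M=M^{\omega_{U-a}}$ and $p=M_{aa}+z_a$. Flipping $x_a$ changes $\mathbb E[x_j\mid\omega_U]$ by $|M_{aj}|^2/(p(1-p))$. The algorithm estimates the mean of this change to within $\delta$. An accepted site thus has $\mathbb E|M_{aj}|\ge\gamma\delta/2$. By Proposition 1(c), this bound survives as $U$ grows, which maintains the second invariant.

At termination, $\mathbb E|M_{aj}|^2\le\delta$ for each $j<a$ outside $U_a$. Observing all these sites changes $M_{aa}$ by at most $n\delta/\gamma$ in expectation.

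*The hypothesis.* There are at most $n^2$ rounds, so they all succeed with probability at least $0.95$. Average over $z$ and apply the chain rule. The hypothesis is then within $n^2\delta/\gamma+e^{-L+O(L_0)}\le\varepsilon/100$ of the DPP of $K+\mathrm{diag}(z)$. For the chosen $z$, the distance is at most $\varepsilon/2$ with probability at least $0.98$. Smoothing changed the law by at most $3\gamma n<\varepsilon/2$.

All linear programs and regressions have size $\exp(\Lambda'^{O(1)})$. Every tolerance leaves room for rounding at precision $\exp(-\Lambda'^{O(1)})$. The features at $\omega$ are computed from $\omega$ and stored reference data only, with no recursive calls. This gives the stated time bounds. $\square$
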